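# Sample-Optimal Local Learning of Compact Neural Networks under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a one-hidden-layer network with Gaussian inputs whose weight matrix lies in a known closed set. Oymak (2018) proved local linear convergence of projected gradient descent for convex sets and smooth activations. His basin of attraction shrinks with the width, his constants are exponential in the width, and his fresh batches add up to more samples than a dense network has weights. We remove all three limitations by clipping the residuals. One dataset, of size proportional to the effective dimension of the constraint, gives linear convergence from a radius independent of the dimensions. The constants are polynomial in the condition number, and ReLU is allowed. A preconditioned variant handles every closed set, halves its error bound at each step, and tolerates corrupted labels. For well-conditioned networks, the radius and the worst-case sample size are optimal up to constants. For the unclipped loss with a smooth activation of bounded slope, we also determine the worst-case sample size for such a basin, and it is larger by a factor of the width.

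## 1 Introduction

Networks are made compact by sharing, pruning or quantizing their weights, or by restricting updates to low rank. Each device confines the weights to a set with few degrees of freedom. A basic question is whether gradient methods then need correspondingly few samples.

Oymak [1] studied this question for the model $y=o^T\sigma(W^\star x)$, where $W^\star\in\mathcal C\subset\mathbb R^{h\times p}$. His main result [1, Theorems 3.5 and 3.6] is local linear convergence of projected gradient descent (PGD) for convex $\mathcal C$. Each batch has size proportional to the covering dimension of the constraint. However, so many batches are used that their total size is at least of order $hp\log^3p$, whatever the constraint. With one batch, the proved radius is at most $\|W^\star\|/\sqrt{hp}$. The bounds also contain powers of $\kappa^{h+2}$, where $\kappa$ is the condition number of $W^\star$.

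We improve these results as follows.

- **Conditioning.** The factor $\kappa^{h+2}$ is replaced by a fixed power of $\kappa$. Smooth networks with $h>p$ are also covered.
- **Convex constraints.** PGD with clipped residuals converges on one dataset from a dimension-free radius. The sample size is proportional to an effective dimension $D$, which is $O(s\log(6hp/s))$ for $s$ nonzero weights. We also strengthen the guarantee for the original, unclipped algorithm.
- **Arbitrary constraints.** With a preconditioner, convexity can be dropped and the rate becomes $1/2$. This covers hard thresholding, low-rank updates and quantization.
- **Optimality.** Matching lower bounds show that the worst-case sample size cannot be reduced, and that the squared loss does not attain it at the same radius.

For a fixed activation and well-conditioned layers, the guarantees compare as follows. Constants are omitted and $q=1+p/n$.

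| | [1, Theorem 3.6] | Theorem 3.5 | Theorem 3.7 |
|---|---|---|---|
| Constraint | convex | convex | any closed set |
| Activation | smooth | smooth or ReLU | smooth or ReLU |
| Total samples | at least $hp\log^3p$ | $D$ | $D$ |
| Radius in units of $\Vert W^\star\Vert$ | at most $1/(\sqrt h\log p)$ | $1$ | $1$ |
| Steps to accuracy $\varepsilon$ | at least $qh\log p\log\frac1\varepsilon$ | $q(h+\log n)\log\frac1\varepsilon$ | $\log\frac h\varepsilon$ |

### 1.1 Related Works

Local recovery guarantees for this model go back to Zhong et al. [2]. Their Hessian bound involves a product of singular values, which is the source of the exponential factor in [1]. For unconstrained ReLU networks, X. Zhang et al. [3] avoid resampling. Their bounds keep that product, with a radius of order $h^{-2}$ and a sample size of order at least $h^9p$. For a known pruning mask with $s$ weights, S. Zhang et al. [4] use about $h^5s$ samples per step, again with radius $h^{-2}$. Zhou, Ge and Jin [5] obtain polynomial dependence on the separation of the neurons, for a different, over-parameterized local problem.

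Particular structures have also been studied: a single constrained ReLU [6, 7], a single non-overlapping filter [8], sparse max-affine models [9], and sparse ReLU networks under structural conditions on the weights [10]. We know of no earlier result that treats general constraints on multi-neuron networks without polynomial losses in the width.

We borrow several ideas.

- Suppressing atypical samples in a gradient is familiar from phase retrieval [11].
- The inequality for nonconvex projections is from [12], and the estimate we combine it with is an approximate invertibility condition in the sense of [7].
- The preconditioner is that of the natural gradient [13]. Raiko, Valpola and LeCun [14] proposed moving the affine part of each unit to a shortcut connection.
- Splitting off an independent Gaussian to handle a discontinuity appears in Barber and Kolar [15] and in Zou and Vershynin [16].
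- The eigenvalue bound uses truncation and contraction as in Mendelson [17]. Proposition 3.3(b) follows a standard Hermite argument; compare [18].

## 2 Problem Statement

We observe $y_i=f_{W^\star}(x_i)$ for $i\le n$, where $f_W(x)=o^T\sigma(Wx)$ and the $x_i$ are independent $\mathcal N(0,I_p)$ vectors. As in [1], the output vector $o\in\mathbb R^h$ is known and has nonzero entries. The matrix $W^\star$ lies in a known closed set $\mathcal C$.

**Assumption 1 (Activation).** We have $\sigma(u)=\sigma_0(u)+J\max\{u,0\}$, where $J\in\mathbb R$, $\sigma_0'$ is $L$-Lipschitz and $|\sigma_0'(0)|\le L_0$. The function $\sigma$ is not a polynomial of degree at most two. If $J\ne0$, then $W^\star$ has full row rank.

The case $J=0$ contains every activation in [1], and $J\neq0$ adds ReLU and leaky ReLU. Put $\sigma'(u)=\sigma_0'(u)+J\mathbf 1\{u>0\}$ and
$$d(W;x)=o\odot\sigma'(Wx),\qquad \rho(W;x)=d(W;x)x^T .$$
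Let $\psi_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}$. The Huber loss with threshold $\tau$ has gradient
$$\nabla\mathcal L_\tau(W)=\frac1n\sum_{i=1}^n\psi_\tau\big(f_W(x_i)-y_i\big)\rho(W;x_i).$$
With $\mathcal P_{\mathcal C}$ denoting any nearest point in Frobenius norm, **clipped PGD** is
$$W_{k+1}=\mathcal P_{\mathcal C}\big(W_k-\mu\nabla\mathcal L_{\tau_k}(W_k)\big).\tag{2.1}$$
The choice $\tau_k=\infty$ is the algorithm of [1].

**Notation.** The rows of $W^\star$ are $w_j$. Its first and $h$th singular values are $s_{\max}$ and $s_{\min}$, and $\kappa=s_{\max}/s_{\min}$. The extreme values of $|o_j|$ are $o_{\max}$ and $o_{\min}$. We set
$$A=o_{\max}\big(L_0+Ls_{\max}+|J|\kappa^3\big),\qquad m=\mathbb E\,d(W^\star;x),$$
where the last term of $A$ is omitted if $J=0$. Note that $\|m\|_\infty\le A$. The operator $\Pi$ is the orthogonal projection onto affine functions of $x$ in Gaussian $L^2$. The sample average is $\mathbb E_n$, and $\mathbb B$ is the Euclidean or Frobenius unit ball. The Gaussian width is $\omega(S)=\mathbb E\sup_{v\in S}|\langle G,v\rangle|$, with $G$ standard Gaussian. The letters $c,C$ denote positive absolute constants.

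## 3 Main Results

### 3.1 Effective Dimension

Following [1], the feasible ball is
$$\mathcal T=\mathbb B\cap\mathrm{cl}\{\alpha(W-W^\star):W\in\mathcal C,\ \alpha\ge0\}.$$
Its covering dimension $\mathrm{cover}(\mathcal T)$ is the infimum of $s\log B$, with $B\ge2$, over all sets $S\subset C\mathbb B$ such that $\mathcal T\subset\overline{\mathrm{conv}}\,S$ and the covering numbers obey $N_\varepsilon(S)\le(1+B/\varepsilon)^s$ for all $\varepsilon>0$.

**Definition 3.1 (Effective dimension).** Let $\mathcal T_m=\mathbb B\cap\{V^Tm/A:V\in\mathcal T\}\subset\mathbb R^p$. Define
$$D_0=1+\min\Big\{\mathrm{cover}(\mathcal T),\ \omega^2(\mathcal T)+\sqrt{\min\{h,p\}}\,\omega(\mathcal T)\Big\},\qquad D=D_0+\omega^2(\mathcal T_m).$$

Since $\|m\|\le A\sqrt h$, we have $\omega^2(\mathcal T_m)\le\min\{p,h\omega^2(\mathcal T)\}$. Hence every closed set satisfies
$$D\le C\big(1+\omega^2(\mathcal T)+\min\{p,\,h\omega^2(\mathcal T)\}\big).\tag{3.1}$$
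For the usual models, $D$ counts degrees of freedom.

| Constraint | Bound on $D$, up to a constant |
|---|---|
| None | $hp$ |
| Subspace of dimension $k$ | $k$ |
| $\ell_0$ or $\ell_1$ ball through an $s$-sparse $W^\star$ | $s\log(6hp/s)$ |
| $\mathrm{rank}(W-\bar W)\le r$ for a known $\bar W$ | $r(h+p)$ |
| Quantization to $N\ge2$ matrices | $\log N$ |

For a subspace, $\mathcal T$ and $\mathcal T_m$ both have dimension at most $k$. For a finite set, both are unions of at most $N$ segments. The low-rank entry follows from (3.1). In the sparse cases, the covering dimension is bounded in [1, Table 1], and $\mathcal T_m$ lies in the $\ell_1$ ball of radius $2\sqrt s$.

### 3.2 Local Convergence

**Definition 3.2 (Critical quantities).** Let $\Theta$ be the least number with $\Theta\ge3$, and also $\Theta\ge\kappa$ if $J\ne0$, such that
$$\big\|(I-\Pi)\langle\rho(W^\star;\cdot),V\rangle\big\|_{L^2}^2\ge\frac{A^2}{\Theta}\|V\|_F^2\quad\text{for all }V.$$
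We assume that $\Theta$ is finite and set
$$\lambda=\frac{A^2}\Theta,\qquad \upsilon=\Theta\log\Theta,\qquad K=C_1A\log\Theta,\qquad R=\frac{c_1s_{\max}}{\upsilon}.$$

Our sample size condition, for a confidence parameter $t\ge1$, is
$$n\ge C_2\,\upsilon^2(D+t).\tag{3.2}$$
The absolute constant $C_1$ is chosen large, then $c_1$ small and $C_2$ large.

#### 3.2.1 Conditioning and the Restricted Eigenvalue

For $g\sim\mathcal N(0,1)$, let $\zeta_k(\theta)$ be the smaller of the squared $L^2$ distances of $\sigma'(\theta g)$ and $g\sigma'(\theta g)$ from the polynomials in $g$ of degree at most $k$. Then $\zeta_1$ is the function $\zeta$ of [1], and it is positive under Assumption 1. Every $\zeta_k$ is positive if $\sigma$ is not a polynomial. Put $\bar\zeta_k=o_{\min}^2\min_j\zeta_k(\|w_j\|)$.

**Proposition 3.3.**

(a) If $W^\star$ has full row rank, then $\Theta\le C\kappa^6(A^2/\bar\zeta_1)^2$ and $\bar\zeta_1\ge o_{\min}^2\zeta_1(s_{\min})/\kappa^3$.

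(b) Let $J=0$ and let $h$ be arbitrary. Suppose the rows are nonzero, with pairwise cosines at most $\gamma<1$ in absolute value. If $k\ge2$ and $hl\gamma^{l-2}\le1/2$ for all integers $l>k$, then $\Theta\le\max\{3,2A^2/\bar\zeta_k\}$.

Thus $\Theta=O(1)$ for a fixed activation whenever the singular values and the $|o_j|$ are of constant order. In contrast, the constant in [1] already contains the factor $2^{h+2}$ when $\kappa=2$.

**Theorem 3.4.** Under (3.2), with probability $1-Ce^{-t}$, every $Z$ in the cone generated by $\mathcal T$ and every $\tau\in[K\|Z\|_F,\infty]$ satisfy
$$\mathbb E_n\,\psi_\tau\big(\langle\rho(W^\star;x),Z\rangle\big)^2\ge\tfrac12\lambda\|Z\|_F^2 .$$

For $\tau=\infty$, the left side is the quadratic form of the Hessian at $W^\star$.

#### 3.2.2 Linear Convergence under Convex Constraints

Set
$$q=1+\frac pn,\qquad\Omega=h+\log n+t,\qquad\mu=\frac{c_1}{qA^2\Omega},\qquad\varrho=1-\frac{\mu\lambda}4=1-\frac{c_1}{4q\Theta\Omega}.$$

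**Theorem 3.5 (Clipped PGD).** Let $\mathcal C$ be closed and convex, and assume (3.2). With probability $1-Ce^{-t}$, the following holds simultaneously for all $W_0\in\mathcal C$ with $\|W_0-W^\star\|_F\le R$. The iterates (2.1) with $\tau_k=KR\varrho^{k/2}$ satisfy
$$\|W_k-W^\star\|_F^2\le\varrho^kR^2\quad\text{for all }k\ge0 .$$
If $J=0$, one may use the fixed threshold $\tau_k=KR$, and then $\|W_k-W^\star\|_F^2\le\varrho^k\|W_0-W^\star\|_F^2$.

The next result concerns the algorithm of [1] itself.

**Theorem 3.6 (Squared loss).** In the setting of Theorem 3.5, let $J=0$ and $\Delta=\min\{\omega^2(\mathcal T),p\}+t$. With probability $1-Ce^{-t}$, the step $\hat W=\mathcal P_{\mathcal C}(W-\mu\nabla\mathcal L_\infty(W))$ satisfies $\|\hat W-W^\star\|_F^2\le\varrho\|W-W^\star\|_F^2$ in each of the following cases:

1. for all $W\in\mathcal C$ within distance $R$ of $W^\star$, if $|\sigma'|\le L_0$ everywhere and $n\ge C_2\Theta h\Delta$;
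2. for all $W\in\mathcal C$ within distance $R/\sqrt\Delta$;
3. for any one $W\in\mathcal C$ within distance $R$ that is independent of the data, if $t^2\le n$.

Case 3 is the one-step theorem of [1] with a dimension-free radius and polynomial constants. Case 1 removes resampling for sigmoid, tanh, erf and softplus.

#### 3.2.3 Convergence under Arbitrary Constraints

The affine part of the network can create Hessian eigenvalues of order $h$, so we give it its own parameters. For $\theta=(a,b,W)\in\mathbb R\times\mathbb R^p\times\mathbb R^{h\times p}$, define a model and its gradient in $\theta$ by
$$F_\theta(x)=A(a+b^Tx)+(I-\Pi)f_W(x),\qquad \phi(W;x)=\big(A,\ Ax,\ (I-\Pi)\rho(W;x)\big).$$
Then $f_{W^\star}=F_{\theta^\star}$ for some $\theta^\star=(a^\star,b^\star,W^\star)$. By Stein's identity, $b^\star$ lies in the row space of $W^\star$.

Let $\mathcal C'\subset\mathbb R^p$ be any closed set containing $b^\star$, and let $\mathcal T'$ be its feasible ball at $b^\star$. In this subsection $\mathcal T'$ replaces $\mathcal T_m$, so that $D=D_0+\omega^2(\mathcal T')$. The choice $\mathcal C'=\mathbb R^p$ is always available and gives
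$$D\le C\big(\omega^2(\mathcal T)+p\big).$$
For $s$-sparse matrices, taking $\mathcal C'$ to be the $s$-sparse vectors gives $D\le Cs\log(6hp/s)$.

Fix $W_0\in\mathcal C$ independently of the data, with full row rank if $J\ne0$. Here we evaluate $A,\Theta,\lambda,\upsilon,K,R$ **at $W_0$ in place of $W^\star$**, so the learner can compute them. Proposition 3.3 applies equally at $W_0$, whose condition number is at most $3\kappa$ when $\|W_0-W^\star\|\le s_{\min}/2$. The matrix $\Sigma=\mathbb E\,\phi(W_0;x)\phi(W_0;x)^T$ requires no data.

Let $r_k=2^{-k}R$ and $k_0=\lceil\log_2(C_2\sqrt h)\rceil$. Start from $\theta_{-k_0}=(a,b,W_0)$, where $(a,b)$ is the projection onto $\mathbb R\times\mathcal C'$ of the coefficients of $A^{-1}\Pi f_{W_0}$. Iterate
$$\theta_{k+1}=\mathcal P_{\mathbb R\times\mathcal C'\times\mathcal C}\Big(\theta_k-\Sigma^{-1}\frac1n\sum_{i=1}^n\psi_{Kr_k}\big(F_{\theta_k}(x_i)-y_i\big)\phi(W_k;x_i)\Big),\tag{3.3}$$
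except that the steps with $k<0$ leave the matrix block at $W_0$.

**Theorem 3.7 (Any closed set).** Let $\mathcal C$ be closed, let $\|W_0-W^\star\|_F\le R$, and assume (3.2). With probability $1-Ce^{-t}$, the iterates (3.3) satisfy
$$\|W_k-W^\star\|_F\le2^{-k}R\quad\text{for all }k\ge0.$$
On the same event, if arbitrary errors $e_i$ are added to the labels, the bound still holds for every $k$ such that
$$\frac1n\sum_{i=1}^n\min\{|e_i|,2Kr_k\}\le\frac{\lambda r_k}{10K}.\tag{3.4}$$

In particular, the iterates converge to $W^\star$ even if an adversary replaces a fraction $c/(\Theta\log^2\Theta)$ of the labels.

## 4 Application to Convolutional Networks

Suppose $k$ kernels of width $b$ are each applied at $\ell$ possibly overlapping positions. As observed in [1], the resulting $k\ell\times p$ weight matrices form a subspace of dimension $kb$.

**Corollary 4.1.** Suppose the true weight matrix has full row rank and $n\ge C\upsilon^2(kb+t)$. With probability $1-Ce^{-t}$, clipped gradient descent on the kernels, with step $\mu/\ell$ and the thresholds of Theorem 3.5, converges linearly from every point within Frobenius distance $R/\sqrt\ell$ of the true kernels.

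*Proof.* The map from kernels to weight matrices is $\sqrt\ell$ times a linear isometry onto the subspace. It carries the stated iteration to (2.1). Apply Theorem 3.5 with $D\le Ckb$. ∎

This includes ReLU networks with several overlapping kernels, trained on one dataset.

## 5 Lower Bounds

Take $\sigma(u)=u+\tanh u$, $o=\mathbf 1$ and $W^\star=[I_h\ 0]$, with $p\ge2h$. Then $A$, $\Theta$ and $R$ are of constant order. Exchanging two rows of $W^\star$ gives another global minimizer at distance $2$, so the radius is optimal up to a constant.

**Theorem 5.1.** For this network, each of the following conclusions holds with probability at least $1/2$.

(a) For every $1\le\bar\omega\le\sqrt{hp}$ there is a closed convex set $\mathcal C\ni W^\star$ with $\omega(\mathcal T)\le2\bar\omega$ and the following property. If
$$n\le c\big(\bar\omega^2+\min\{p,h\bar\omega^2\}\big),$$
then the Hessian vanishes on a nonzero element of $\mathcal T$, and every neighborhood of $W^\star$ contains another point of $\mathcal C$ that fits all labels. For $\bar\omega=1$, this set has $\mathrm{cover}(\mathcal T)\le C\log p$.

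(b) Let $h\ge C$ be a multiple of $5$, and let $p\ge Ch$. There is a $p$-dimensional affine subspace $\mathcal C\ni W^\star$ such that, if $Cp\le n\le chp$, the squared loss on $\mathcal C$ has a local minimizer $W\ne W^\star$ with $\|W-W^\star\|_F\le C\sqrt{h/p}$.

Part (a) matches (3.1). It also shows that the covering dimension alone cannot suffice, so the eigenvalue bound in [1, Theorem 3.4] needs an additional term for general sets. The reason is that the subexponential estimate in [1, Lemma D.3] holds for $(d-m)x^T$ but not for $dx^T$. The entries of the table in Section 3.1 are unaffected by the additional term.

Part (b) matches case 1 of Theorem 3.6. When $p\gg h$, a basin of constant radius on this set costs order $hp$ samples with the squared loss and order $p$ with clipping.

## 6 Conclusions

A well-conditioned shallow network can be recovered locally from one dataset whose size is proportional to the effective dimension of its constraint. This holds for ReLU and for nonconvex constraints. As in [1], the guarantees are local, the inputs are Gaussian and the output layer is known. We have not optimized the powers of $\kappa$. When $W^\star$ itself has rank far below $h$, Proposition 3.3(b) applies, but $\Theta$ grows with $h/\mathrm{rank}(W^\star)$ and we do not claim optimality.

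## Appendix A. Proofs of the main theorems

### A.1 Proof strategy

Clipping reduces the analysis to two uniform estimates. The first concerns the linearized network. The second bounds the linearization error in empirical $L^1$, which can be controlled at the optimal sample size.

Let $W_\circ$ be the base point, which is $W_0$ for Theorem 3.7 and $W^\star$ otherwise. In the appendices, $w_j$, $m$ and all critical quantities refer to $W_\circ$. So do $d,\rho,\phi$ when the matrix argument is omitted. Put
$$\Sigma=\mathbb E\phi\phi^T,\qquad N=(d-m)x^T-\mathbb E[(d-m)x^T],\qquad\eta=\sqrt{(D+t)/n}.$$
Since $KA=C_1\lambda\upsilon$, condition (3.2) gives
$$KA\,(\eta+R/s_{\max})\le C_1(C_2^{-1/2}+c_1)\lambda.\tag{A.1}$$

Let $g_i\sim\mathcal N(0,I_h)$ be independent of each other and of the data. Call a deterministic set $S$ of triples $(a,b,V)$ *admissible* if, with an absolute constant $C$,
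$$S\subset C\mathbb B,\qquad\omega(S)\le C\sqrt D,\qquad\mathbb E\sup_S\Big|\sum_{i\le n}g_i^T(MV)x_i\Big|\le C\sqrt{nD}$$
for every linear contraction $M$ of $\mathbb R^{h\times p}$. We identify a matrix $V$ with $(0,0,V)$. Admissibility is preserved by subsets, sums, differences, unions and block-diagonal linear contractions. We use these operations a bounded number of times. Lemma B.1 shows that $\mathcal T$ is admissible.

**Lemma A.1.** Let $S$ be admissible. With probability $1-Ce^{-t}$, for all $u,v\in S$, each of the following is at most $\lambda/100$:
$$\big|\mathbb E_n\psi_K(\langle\phi,u\rangle)^2-\langle u,\Sigma u\rangle\big|,\quad K\,\mathbb E_n\big(|\langle\phi,u\rangle|-K/4\big)_+,\quad\big|\mathbb E_n\psi_K(\langle\phi,u\rangle)\langle\phi,v\rangle-\langle u,\Sigma v\rangle\big|.$$

**Lemma A.2.** Let $S$ be an admissible set of matrices, and put $\Gamma_{U,V}=\langle\rho(W_\circ+RU;\cdot)-\rho,V\rangle$. With probability $1-Ce^{-t}$,
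$$\mathbb E_n|\Gamma_{U,V}|+\mathbb E_n|\Pi\Gamma_{U,V}|\le\frac{\lambda}{100K}\quad\text{for all }U,V\in S.$$

These are proved in Appendices B and C. We also use the pointwise identity
$$f_{W+Z}-f_W=\int_0^1\langle\rho(W+\alpha Z;\cdot),Z\rangle\,d\alpha.\tag{A.2}$$

### A.2 Proof of Theorem 3.4

Let $z=\|Z\|_F>0$. By Definition 3.2 there is $z'\ge z$ such that $V=Z/z'\in\mathcal T$ has $\mathbb E\langle\rho,V\rangle^2=\lambda$. Write $\Pi\langle\rho,V\rangle=A(a+b^Tx)$. Then $\langle\rho,V\rangle=\langle\phi,(a,b,V)\rangle$ and $a^2+\|b\|^2\le1$.

We have $Ab=V^Tm+\Lambda V$, where $\Lambda V=\mathbb E[\langle N,V\rangle x]$. By Lemma B.2, $\|\Lambda\|\le CA$. Hence $\|V^Tm\|\le CA$. Since $\mathcal T$ is star-shaped about zero, $b\in C\mathcal T_m+A^{-1}\Lambda\mathcal T$. The triples $(a,b,V)$ therefore form an admissible set.

Lemma A.1 gives $\mathbb E_n\psi_K(\langle\rho,V\rangle)^2\ge\lambda/2$ for all of them. Finally, $|\psi_\tau(\langle\rho,Z\rangle)|\ge z|\psi_K(\langle\rho,V\rangle)|$ when $\tau\ge Kz$. ∎

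### A.3 Proof of Theorem 3.5

Let $X$ have rows $x_i$. We work on the events of Theorem 3.4 and of Lemma A.2 with $S=\mathcal T$. By Gaussian concentration and (B.1), we may also assume
$$\|X\|^2\le Cqn,\qquad\max_i\|d(W^\star;x_i)\|^2\le CA^2\Omega,\qquad\sup_{V\in\mathcal T}\mathbb E_n\|Vx\|^2\le C.\tag{A.3}$$

Let $W=W^\star+Z\in\mathcal C$ with $z=\|Z\|_F\le R$, and let $\tau\ge Kz$. Define
$$F=f_W-f_{W^\star},\qquad u=\langle\rho,Z\rangle,\qquad v=\langle\rho(W;\cdot),Z\rangle,\qquad Q=\mathbb E_n\psi_\tau(F)^2,$$
and let $E=\max\{\mathbb E_n|F-u|,\mathbb E_n|v-u|\}$. Lemma A.2 and (A.2) give $E\le\lambda z/(100K)$. Since $\psi_\tau^2$ is $2\tau$-Lipschitz and $\psi_\tau(F)F\ge\psi_\tau(F)^2$,
$$Q\ge\tfrac12\lambda z^2-2\tau E,\qquad\langle\nabla\mathcal L_\tau(W),Z\rangle=\mathbb E_n\psi_\tau(F)v\ge Q-2\tau E.\tag{A.4}$$
Writing the gradient as a matrix product with $X$, we get
$$\|\nabla\mathcal L_\tau(W)\|_F^2\le Cq\,\mathbb E_n\big[\psi_\tau(F)^2\|d(W;x)\|^2\big].\tag{A.5}$$
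Also $\|d(W;x_i)\|\le CA\sqrt\Omega+A\|Zx_i\|/s_{\max}$. For small $c_1$, it follows that $\mu\|\nabla\mathcal L_\tau(W)\|_F^2\le Q+\tau^2z^2/s_{\max}^2$. Projection onto a convex set is nonexpansive, so the next iterate $\hat W$ obeys
$$\|\hat W-W^\star\|_F^2\le\Big(1-\frac{\mu\lambda}2\Big)z^2+6\mu\tau E+\mu\frac{\tau^2z^2}{s_{\max}^2}.\tag{A.6}$$

Note that $K^2R^2/s_{\max}^2\le\lambda/100$. If $z\le r\le R$ and $\tau=Kr$, then $\tau E$ and $\tau^2z^2/s_{\max}^2$ are both at most $\lambda r^2/100$. Thus (A.6) is at most $\varrho r^2$, and induction proves the first claim.

If $J=0$, then (A.2) and (A.3) give $E\le CAz^2/s_{\max}$. With $\tau=KR$, the same two quantities are at most $\lambda z^2/100$, using (A.1). Thus (A.6) is at most $\varrho z^2$. ∎

### A.4 Proof of Theorem 3.6

Keep the notation above, with $\tau=\infty$. Let $a_1\ge\dots\ge a_n$ be the numbers $\|Zx_i\|/z$ in decreasing order.

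Apply (B.1) with moment order $t+2k\log(en/k)$ to every subset of $k$ samples, and take a union bound over subsets and over $k$. Do the same with the usual bound on the spectral norm of a Gaussian $k\times p$ matrix. With probability $1-Ce^{-t}$, uniformly in $Z$ and $k$,
$$\sum_{i\le k}a_i^2\le C\big(k\log(en/k)+\Delta\big).$$
In case 3 there is only one direction, so $\Delta$ may be replaced by $t$ here and below.

Let $k_*$ be the largest $k\le n$ with $k\log(en/k)\le\Delta$, or zero if there is none. Then $\sum_{i\le k_*}a_i^2\le C\Delta$. For $k>k_*$ we have $a_k^2\le C\log(en/k)$, so $\sum_{k>k_*}a_k^4\le Cn$.

Put $\delta=\max\{|F-u|,|v-u|\}$. We always have $\delta\le A\|Zx\|^2/s_{\max}$. In case 1 we also have $\delta\le2A\sqrt h\|Zx\|$, which we use on the $k_*$ largest terms. Consequently,
$$\mathbb E_n\delta^2\le CA^2z^2\Big(\frac{z^2}{s_{\max}^2}+\frac{h\Delta}n\Big)\ \text{ in case 1},\qquad \mathbb E_n\delta^2\le\frac{CA^2z^4}{s_{\max}^2}\Big(1+\frac{\Delta^2}n\Big)\ \text{ in cases 2 and 3}.$$
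Since $\Delta\le Cn$, in each case this is at most $10^{-4}\lambda z^2$. Theorem 3.4 and Cauchy–Schwarz then give $Q\ge\lambda z^2/3$ and $\langle\nabla\mathcal L_\infty(W),Z\rangle\ge7Q/8$.

Moreover, $\max_i\|d(W;x_i)\|^2\le CA^2\Omega$. This is immediate in case 1, and otherwise follows from $a_1^2\le C(\Delta+\log n)$. By (A.5), $\mu\|\nabla\mathcal L_\infty(W)\|_F^2\le Q$. Hence $\|\hat W-W^\star\|_F^2\le z^2-\frac34\mu Q\le\varrho z^2$. ∎

### A.5 Proof of Theorem 3.7

Let $\mathbf T=[-1,1]\times\mathcal T'\times\mathcal T$. The matrix $\Sigma$ is block diagonal and $\Sigma\succeq\lambda I$. We can therefore apply Lemma A.1 to $\mathbf T\cup\lambda\Sigma^{-1}\mathbf T$ and Lemma A.2 to $(\mathcal T-\mathcal T)\cup\lambda\Sigma^{-1}\mathcal T$.

Suppose that $\theta=\theta^\star+ru$ with $u\in\mathbf T$, that its matrix block $W$ lies in $W^\star+R\mathcal T$, and that (3.4) holds with $r$ in place of $r_k$. Let $\nabla$ be the clipped gradient in (3.3) at $\theta$, with threshold $Kr$. We claim that
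$$|\langle v,\theta-\theta^\star-\Sigma^{-1}\nabla\rangle|\le r/4\quad\text{for all }v\in\mathbf T.\tag{A.7}$$

Put $v'=\lambda\Sigma^{-1}v$. The segment from $W^\star$ to $W$ lies in $W_0+R(\mathcal T-\mathcal T)$. By Lemma A.2 and (A.2),
$$\mathbb E_n|\langle\phi(W;\cdot)-\phi,v'\rangle|\le\frac\lambda{100K},\qquad\mathbb E_n|F_\theta-F_{\theta^\star}-r\langle\phi,u\rangle|\le\frac{\lambda r}{100K}.$$
We pass from $\langle\nabla,v'\rangle$ to $r\langle u,\Sigma v'\rangle$ in three steps.

1. Replacing $\phi(W;\cdot)$ by $\phi$ costs at most $\lambda r/100$.
2. Replace the clipped residual by $r\psi_K(\langle\phi,u\rangle)$. The change is at most $2Kr$ at each sample and, by (3.4), at most $11\lambda r/(100K)$ on average. Since $|\langle\phi,v'\rangle|\le K+(|\langle\phi,v'\rangle|-K)_+$, Lemma A.1 bounds the cost by $13\lambda r/100$.
3. By Lemma A.1, the resulting average is within $\lambda r/100$ of $r\langle u,\Sigma v'\rangle$.

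Dividing by $\lambda$ proves (A.7).

If $\hat w$ is a nearest point to $w^\star+\xi$ in a closed set containing $w^\star$, then $\|\hat w-w^\star\|^2\le2\langle\hat w-w^\star,\xi\rangle$. Apply this to each block. By (A.7), every updated block has error at most $r/2$.

It remains to start the induction. By (A.2) and Hölder's inequality, $\|f_{W_0}-f_{W^\star}\|_{L^2}\le CA\sqrt hR$. Projection at most doubles the distance to a point of the set, so $\theta_{-k_0}-\theta^\star\in r_{-k_0}\mathbf T$. For $k<0$, the frozen block satisfies $W_0-W^\star\in R\mathcal T\subset r_{k+1}\mathcal T$. Condition (3.4) at one scale implies it at all larger scales. Induction now gives $\theta_k-\theta^\star\in r_k\mathbf T$. ∎

## Appendix B. Gaussian comparison

### B.1 Tools

We use standard Gaussian concentration, the Sudakov–Fernique inequality and decoupling by random subsets [23], together with the following results.

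**Convex order.** Write $X\preceq Y$ for random vectors if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every convex $\Phi$. This order is preserved by linear maps, mixtures and independent sums, and by outer products of independent factors. If $X_l\preceq c_lY$ with $c_l\ge0$, then $\sum X_l\preceq(\sum c_l)Y$ under any dependence. Centered Gaussians are ordered by their covariances. A vector with independent centered entries in $[-1,1]$ is $\preceq Cg$, where $g$ is standard Gaussian.

**Maurey–Pisier inequality** [19, Theorem 2.2]. Let $\xi,\xi'$ be independent standard Gaussian vectors. If $F$ is a locally Lipschitz vector-valued map whose derivative $F'$ has polynomial growth, then
$$F(\xi)-\mathbb EF(\xi)\preceq\tfrac\pi2F'(\xi)\xi'.$$
In particular, $F-\mathbb EF\preceq\frac\pi2\ell g$ if $F$ is $\ell$-Lipschitz.

**Chaos bound.** For a set of matrices $S\subset C\mathbb B$ and all $k,t\ge1$,
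$$\Big\|\sup_{V\in S}\Big(\sum_{i\le k}\|Vx_i\|^2\Big)^{1/2}\Big\|_{L^t}\le C\big(\sqrt k+\omega(S)+\sqrt t\big).\tag{B.1}$$
This is [20, Theorem 3.5(a)] for the matrices $I_k\otimes V$, combined with the majorizing measure bound $\gamma_2(S,\|\cdot\|_F)\le C\omega(S)$.

**Symmetrization and contraction** [21, Lemma 6.3 and Theorem 4.12]. Let $\chi_i$ be independent random $1$-Lipschitz functions vanishing at zero, and let $\epsilon_i$ be independent signs. For any deterministic set $U$ of vectors and $t\ge1$,
$$\Big\|\sup_{u\in U}\Big|\sum_i\big(\chi_i(u_i)-\mathbb E\chi_i(u_i)\big)\Big|\Big\|_{L^t}\le4\Big\|\sup_{u\in U}\Big|\sum_i\epsilon_iu_i\Big|\Big\|_{L^t}.\tag{B.2}$$
The same holds for a fixed function $\chi$, with $u_i=u(x_i)$ and $u$ ranging over a class of functions.

### B.2 Admissible sets

**Lemma B.1.** Let $n\ge D+t$. Then $\mathcal T$ is admissible. Moreover, every admissible $S$ and every linear contraction $M$ satisfy
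$$\Big\|\sup_S\Big|\frac1n\sum_ig_i^T(MV)x_i\Big|\Big\|_{L^t}\le C\eta.\tag{B.3}$$

*Proof.* A linear contraction increases neither Gaussian width nor covering dimension, and it preserves admissibility. We may therefore take $M=I$. Let $\mathbf G$ and $X$ have rows $g_i$ and $x_i$.

Given $\mathbf G$, the matrix $\sum g_ix_i^T$ is Gaussian with covariance at most $\|\mathbf G\|^2I$. We can equally condition on $X$. The expected supremum over $\mathcal T$ is thus at most $(\sqrt n+\sqrt{\min\{h,p\}})\,\omega(\mathcal T)$. This suffices when the second term attains the minimum in $D_0$.

For the first term, note that $g^TVx$ is centered with $L^k$ norm at most $Ck\|V\|_F$ for all $k\ge1$. Bernstein's inequality and chaining for mixed tails [22, Theorem 3.5] bound the expected supremum over a set $S_0\subset C\mathbb B$ by
$$C\sqrt n+C\int_0^C\Big(\sqrt{n\log N_\varepsilon(S_0)}+\log N_\varepsilon(S_0)\Big)d\varepsilon .$$
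The supremum is unchanged on passing to the closed convex hull. For $\mathcal T$ we obtain the bound $C(\sqrt{nD_0}+D_0)$. Dudley's inequality similarly gives $\omega(\mathcal T)\le C\sqrt{D_0}$.

For (B.3), consider $\sup_S|\langle\mathbf G,XV^T\rangle|$. It is Lipschitz in $\mathbf G$ with constant $\sup_S\|XV^T\|_F$, whose $L^t$ norm is at most $C\sqrt n$ by (B.1). Its mean over $\mathbf G$ is Lipschitz in $X$ with constant $\mathbb E\sup_S\|\mathbf GV\|_F\le C\sqrt n$. Two applications of Gaussian concentration bound its $L^t$ norm by $C\sqrt{nD}+C\sqrt{nt}$. ∎

### B.3 Domination of the gradient features

When $W_\circ$ has full row rank, put $s=s_{\min}/\sqrt2$ and $B=sW_\circ^\dagger$, so that $\|B\|^2=1/2$. As in [15, 16], we may write
$$x=B\xi+x',\qquad w_j^Tx=s\xi_j+w_j^Tx',\tag{B.4}$$
where $\xi\sim\mathcal N(0,I_h)$ and $x'\sim\mathcal N(0,I-BB^T)$ are independent.

**Lemma B.2.** We have $N\preceq CA(gx^T+G)$, where $g$, $x$ and the matrix $G$ are independent standard Gaussians.

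*Proof.* First let $e$ be a centered $\ell$-Lipschitz function of a standard Gaussian vector, and let $x\sim\mathcal N(0,I_p)$ be a linear function of the same vector. Apply the Maurey–Pisier inequality to $ex^T$. The product rule gives two terms.

In one term, $e$ multiplies an independent copy of $x$, and $e\preceq C\ell g$. In the other, $x$ multiplies a vector that is conditionally Gaussian with covariance at most $\ell^2I$. Hence
$$ex^T-\mathbb E[ex^T]\preceq C\ell\,gx^T.\tag{B.5}$$
This handles the contribution of $\sigma_0$, with $\ell=o_{\max}Ls_{\max}$.

For the remaining contribution, it suffices to treat $d_j=\mathbf 1\{w_j^Tx>0\}$ with constant $C\kappa$, because $\mathrm{diag}(o)(gx^T+G)\preceq o_{\max}(gx^T+G)$. Use (B.4), and put $\bar d=\mathbb E[d\mid x']$ and $e=d-\bar d$. Then
$$(d-\mathbb Ed)x^T=(\bar d-\mathbb Ed)x^T+ex'^T+\mathrm{offdiag}(e\xi^T)B^T+\mathrm{diag}(e_j\xi_j)B^T.$$
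We center and bound the four terms in turn.

1. The vector $\bar d$ is $C\kappa$-Lipschitz in $x'$, so (B.5) applies.
2. Given $x'$, the entries of $e$ are independent, centered and bounded by one. Thus $ex'^T\preceq Cgx'^T\preceq Cgx^T$.
3. For a uniformly random subset $I\subset[h]$, with coordinate projection $P_I$, this term equals $4\mathbb E_I[(P_Ie)(BP_{I^c}\xi)^T]$. For fixed $I$ the two factors are independent, and they are dominated by $Cg$ and $x$.
4. The conditional mean of $e_j\xi_j$ is the standard normal density at $w_j^Tx'/s$. These means form a $C\kappa$-Lipschitz function of $x'$. Given $x'$, the centered entries are independent. By symmetrization, each is dominated by $2\epsilon_j|\xi_j|$, which has the law of $2g_j$. The centered term is therefore dominated by $C\kappa\,\mathrm{diag}(g)B^T\preceq C\kappa G$.

Adding the four bounds proves the lemma. ∎

### B.4 Proof of Lemma A.1

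The last block of $\phi$ is $N-\Pi N$. By Lemma B.2, $\Pi N$ is a centered Gaussian with covariance at most $CA^2I$. For an independent sign $\epsilon$, it follows that
$$\epsilon\phi\preceq CA\big(G'+(0,0,gx^T)\big),\tag{B.6}$$
where $G'$ is an independent standard Gaussian triple. In particular, $\|\langle\phi,u\rangle\|_{L^k}\le CAk\|u\|$ for all $k\ge1$.

By (B.2), (B.6), (B.3) and Markov's inequality, any fixed $1$-Lipschitz function $\chi$ satisfies
$$\sup_{u\in S}\big|(\mathbb E_n-\mathbb E)\chi(\langle\phi,u\rangle)\big|\le CA\eta$$
with probability $1-e^{-t}$. Apply this to $\psi_K^2/(2K)$ and to $(|\cdot|-K/4)_+$. Using the subexponential tail to control the expectations, the first two quantities in the lemma are at most
$$C\big(KA\eta+A^2e^{-cK/A}\big).\tag{B.7}$$
The same holds on $S+S$ and $S-S$. For real $\alpha,\beta$,
$$\Big|\psi_K(\alpha)\beta-\frac{\psi_K(\alpha+\beta)^2-\psi_K(\alpha-\beta)^2}4\Big|\le3K\big(\max\{|\alpha|,|\beta|\}-K/4\big)_+ .$$
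Indeed, the left side vanishes when the maximum is at most $K/2$, and it never exceeds $K|\beta|+K^2/4$. By polarization, the third quantity also obeys (B.7). The choice of $C_1$ and (A.1) make (B.7) at most $\lambda/100$. ∎

## Appendix C. The linearization error

We prove Lemma A.2. By (A.1), it is enough to obtain the bound $CA(R/s_{\max}+\eta)$.

**Smooth part.** The contribution of $\sigma_0$ to $|\Gamma_{U,V}|$ is at most $o_{\max}LR\|Ux\|\|Vx\|$. By (B.1), its sample average is uniformly at most $CAR/s_{\max}$, with probability $1-e^{-t}$.

**Sign changes.** Let $J\ne0$, so that $R\le c_1s_{\min}$. Unit $j$ can change sign only if $|w_j^Tx|\le R|u_j^Tx|$. In that case
$$|v_j^Tx|\le\tfrac12\big(2|v_j^Tx|-|w_j^Tx|/R\big)_++\tfrac12\big(2|u_j^Tx|-|w_j^Tx|/R\big)_+ .$$
The contribution to $\mathbb E_n|\Gamma_{U,V}|$ is therefore at most $o_{\max}|J|\Psi$, where
$$\Psi=\sup_{V\in S}\frac1n\sum_{i,j}\big(2|v_j^Tx_i|-|w_j^Tx_i|/R\big)_+ .$$

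Put $\beta_j=\langle v_j,W_\circ^\dagger e_j\rangle$, where $e_j$ is the $j$th basis vector, and $\tilde v_j=v_j-\beta_jw_j$. Then $\tilde v_j$ is orthogonal to the $j$th column of $B$, and $V\mapsto\tilde V/(2\kappa)$ is a linear contraction. Since $|\beta_j|\le C/s_{\min}\le1/(4R)$, each summand of $\Psi$ is at most $\chi_{ij}(\tilde v_j^Tx_i)$, where
$$\chi_{ij}(u)=\big(2|u|-|w_j^Tx_i|/(2R)\big)_+ .$$
These functions are convex, are $2$-Lipschitz and vanish at zero.

Split each $x_i$ as in (B.4). For a uniformly random $I\subset[h]$, put $x_i^I=x_i'+2BP_{I^c}\xi_i$. The orthogonality above gives $\mathbb E_I[\tilde v_j^Tx_i^I\mid j\in I]=\tilde v_j^Tx_i$. By Jensen's inequality,
$$\Psi\le2\,\mathbb E_I\sup_{V\in S}\frac1n\sum_i\sum_{j\in I}\chi_{ij}(\tilde v_j^Tx_i^I).$$

Fix $I$, and condition on all $x_i'$ and $P_{I^c}\xi_i$. The arguments $\tilde v_j^Tx_i^I$ are now deterministic. The functions $\chi_{ij}$ with $j\in I$ are independent, because each depends only on $\xi_{ij}$. The conditional density of $w_j^Tx_i$ is at most $1/s$, so the conditional mean of $\chi_{ij}(u)$ is at most $CRu^2/s_{\min}$.

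By (B.2), the $L^t$ norm of the supremum is at most
$$\frac{CR}{s_{\min}}\Big\|\sup_S\frac1n\sum_i\|\tilde Vx_i^I\|^2\Big\|_{L^t}+C\Big\|\sup_S\Big|\frac1n\sum_i(P_I\epsilon_i)^T\tilde Vx_i^I\Big|\Big\|_{L^t},$$
where the $\epsilon_i$ are independent sign vectors. We have $x_i^I\preceq2x_i$ and $P_I\epsilon_i\preceq Cg_i$. Hence (B.1) and (B.3) give
$$\|\Psi\|_{L^t}\le C\big(\kappa^2R/s_{\min}+\kappa\eta\big)\le C\kappa^3\big(R/s_{\max}+\eta\big).$$
Markov's inequality and $A\ge o_{\max}|J|\kappa^3$ finish this part.

**Affine part.** For $W,W'$ within distance $CR$ of $W_\circ$,
$$\big\|\Pi\langle\rho(W;\cdot)-\rho(W';\cdot),V\rangle\big\|_{L^2}\le\frac{CA}{s_{\max}}\|W-W'\|_F\|V\|_F.$$
For $\sigma_0$, this follows from the Lipschitz bound and Hölder's inequality. For the ReLU part, the rows have norm at least $s_{\min}/2$, and we use
$$\Pi\big[\mathbf 1\{w^Tx>0\}\,v^Tx\big]=\frac{\langle v,w\rangle}{\sqrt{2\pi}\,\|w\|}+\frac12v^Tx.$$

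Thus the coefficient vector of $\Pi\Gamma_{U,V}$ has norm at most $CAR/s_{\max}$, and it is Lipschitz in $(U,V)\in S\times S$ with a constant of the same order. By Sudakov–Fernique, the set of these vectors has width at most $CAR\sqrt D/s_{\max}$. Applying (B.1) to one-row matrices, after rescaling, gives $\mathbb E_n|\Pi\Gamma_{U,V}|\le CAR/s_{\max}$ uniformly, with probability $1-e^{-t}$. ∎

## Appendix D. Proof of Proposition 3.3

Let $F=\langle\rho,V\rangle=\sum_jF_j$, where $F_j=o_j\sigma'(w_j^Tx)\,v_j^Tx$, and let $\delta=\|F-\Pi F\|_{L^2}$. Split each $v_j$ into its component $v_j^\parallel$ along $\bar w_j=w_j/\|w_j\|$ and its orthogonal component $v_j^\perp$.

**Part (a), orthogonal components.** Use (B.4). Let $Q_j$ be the orthogonal projection onto the Hermite components of degree at least two in $\xi_j$. These projections commute. Moreover, $Q_j$ annihilates $\Pi F$ and every $F_l$ with $l\ne j$, since those functions are affine in $\xi_j$. The functions $Q_jF_j$ are therefore orthogonal, and $\langle F-\Pi F,Q_jF_j\rangle=\|Q_jF_j\|_{L^2}^2$. Bessel's inequality gives
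$$\delta^2\ge\sum_j\|Q_jF_j\|_{L^2}^2.$$

Write $v_j^Tx$ as a linear function of $(\xi_j,w_j^Tx')$ plus a centered Gaussian $\nu$ independent of that pair. Since $\mathrm{Cov}(x')\succeq I/2$,
$$\mathrm{Var}(\nu)\ge\mathrm{Var}(v_j^Tx'\mid w_j^Tx')\ge\tfrac12\|v_j^\perp\|^2 .$$
The corresponding two parts of $Q_jF_j$ are orthogonal, so
$$\|Q_jF_j\|_{L^2}^2\ge\tfrac12o_j^2\|v_j^\perp\|^2\,\|Q_j\sigma'(w_j^Tx)\|_{L^2}^2.$$
Let $\alpha_l$ be the orthonormal Hermite coefficients of $g\mapsto\sigma'(\|w_j\|g)$, and put $\pi_j=s^2/\|w_j\|^2\ge1/(2\kappa^2)$. The Hermite addition formula gives
$$\|Q_j\sigma'(w_j^Tx)\|_{L^2}^2=\sum_l\alpha_l^2\,\mathbb P\big(\mathrm{Bin}(l,\pi_j)\ge2\big)\ge\pi_j^2\,\zeta_1(\|w_j\|).$$
Hence $\delta^2\ge\bar\zeta_1\|V^\perp\|_F^2/(8\kappa^4)$.

**Part (a), parallel components.** The Gram matrix of the $\bar w_j$ has unit diagonal and least eigenvalue at least $\kappa^{-2}$. By the Schur product theorem, so does each of its entrywise powers. Expanding $g\sigma'(\|w_j\|g)$ in Hermite polynomials gives
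$$\|(I-\Pi)\langle\rho,V^\parallel\rangle\|_{L^2}\ge\kappa^{-1}\bar\zeta_1^{1/2}\|V^\parallel\|_F.$$
By Lemma B.2, the left side is at most $\delta+CA\|V^\perp\|_F$. Since $\bar\zeta_1\le A^2$, the two estimates yield $\|V\|_F\le C\kappa^3A\delta/\bar\zeta_1$. This is the bound on $\Theta$.

For $\theta\in[s_{\min},s_{\max}]$, the $\mathcal N(0,\theta^2)$ density is at least $\kappa^{-1}$ times the $\mathcal N(0,s_{\min}^2)$ density. Apply this to the squared distances of $\sigma'(u)$ and $u\sigma'(u)/\theta$ from affine functions of $u$. We obtain $\zeta_1(\theta)\ge\kappa^{-3}\zeta_1(s_{\min})$.

**Part (b).** The degree-$l$ Hermite component $F_{j,l}$ of $F_j$ corresponds isometrically to a tensor $\mathrm{Sym}(u_j\otimes\bar w_j^{\otimes(l-1)})$ for some vector $u_j$. With $\gamma_{ij}=\langle\bar w_i,\bar w_j\rangle$,
$$\langle F_{i,l},F_{j,l}\rangle=\frac1l\langle u_i,u_j\rangle\gamma_{ij}^{l-1}+\frac{l-1}l\langle u_i,\bar w_j\rangle\langle u_j,\bar w_i\rangle\gamma_{ij}^{l-2}.$$
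Thus $\|F_{j,l}\|^2\ge\|u_j\|^2/l$, and distinct units have correlation at most $l\gamma^{l-2}$ in absolute value. For $l>k$, Gershgorin's theorem gives $\|\sum_jF_{j,l}\|^2\ge\frac12\sum_j\|F_{j,l}\|^2$.

Splitting $v_j$ into its two components shows that $\sum_{l>k}\|F_{j,l}\|^2\ge\bar\zeta_k\|v_j\|^2$. Hence $\delta^2\ge\bar\zeta_k\|V\|_F^2/2$. ∎

## Appendix E. Proof of Theorem 5.1

**Part (a).** Suppose first that $\bar\omega^2\ge p$. Let $\mathcal C-W^\star$ be a subspace of dimension $\lfloor\bar\omega^2\rfloor>n$. For $V\ne0$, the function $\langle\rho,V\rangle$ is analytic and nonzero by Proposition 3.3, so it vanishes only on a null set. By induction on the samples, the Jacobian of the $n$ predictions on this subspace almost surely has rank $n$. It has a nontrivial kernel, and the implicit function theorem gives a curve of interpolating matrices through $W^\star$.

Now suppose $\bar\omega^2<p$. Let $v$ range over vectors supported on the last $p-h$ coordinates, and take
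$$\mathcal C=W^\star+\big\{\alpha e_1e_1^T+h^{-1/2}\mathbf 1v^T:\ \|v\|\le\alpha\bar\omega/\sqrt p\big\}.$$
Then $\omega(\mathcal T)\le1+\bar\omega$. The direction with $\alpha=1$ lies in the kernel of the Jacobian exactly when
$$v^Tx_i=-\frac{\sqrt h\,\sigma'(x_{i1})x_{i1}}{\sum_{j\le h}\sigma'(x_{ij})}\qquad(i\le n).$$
Since $1\le\sigma'\le2$, the vector of right sides has norm at most $C\sqrt{n/h}$ with probability at least $3/4$. Also $n\le2c\min\{p,h\bar\omega^2\}$. For small $c$, the Gaussian $n\times(p-h)$ matrix of this system has $n$th singular value at least $\sqrt p/4$, with probability at least $3/4$.

On both events there is a solution with $\|v\|\le C\sqrt{n/(hp)}<\bar\omega/\sqrt p$. The Jacobian is then surjective on the span of the cone, and its kernel meets the relative interior of the cone. The implicit function theorem gives a curve of interpolating matrices that starts at $W^\star$ and enters $\mathcal C$.

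If $\bar\omega=1$, then $\|v\|_1\le1$ on $\mathcal T$. So $\mathcal T$ lies in the convex hull of $0$, $2e_1e_1^T$ and the matrices $\pm2h^{-1/2}\mathbf 1e_j^T$. This gives $\mathrm{cover}(\mathcal T)\le C\log p$.

**Part (b).** Let $u\in\mathbb R^h$ repeat the pattern $(8,1,1,-5,-5)$, and let $\mathcal C=\{W^\star+uv^T:v\in\mathbb R^p\}$. Write $\mathcal L_\infty=\frac12\mathbb E_n(f_W-f_{W^\star})^2$. Since $\sum u_j=0$, the residual of the first sample is $H(v^Tx_1)$, where
$$H(\alpha)=\sum_{j\le h}\big[\tanh(x_{1j}+\alpha u_j)-\tanh x_{1j}\big].$$
Its variance is at most $4h$. Its mean is $\frac h5\sum_{j\le5}\bar\sigma(\alpha u_j)$, where $\bar\sigma(\alpha)=\mathbb E\tanh(g+\alpha)$.

The function $\bar\sigma$ is odd, and $\bar\sigma'''(0)=\mathrm{Cov}(g^2,\mathrm{sech}^2g)<0$. The pattern has sum zero and sum of cubes $264$, so the mean of $H(\alpha)$ is negative for small $\alpha>0$. It tends to $h/5$ as $\alpha\to\infty$. By Chebyshev's inequality, there are absolute constants $0<\alpha_1<\alpha_2$ and $c'>0$ such that $H(\alpha_1)\le-c'h$ and $H(\alpha_2)>0$, with probability at least $0.9$. Choose a root $\alpha_0\in(\alpha_1,\alpha_2)$ of $H$.

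Put $v_0=\alpha_0x_1/\|x_1\|^2$ and $Z_0=uv_0^T$. With probability at least $0.9$ we have $\|x_1\|^2\ge p/2$, and then $\|Z_0\|_F^2\le Ch/p$. The first residual vanishes at $W^\star+Z_0$, and the other samples are independent of $Z_0$.

The entries of $d$ are independent, identically distributed and bounded, and $\sum u_j=0$. Hence $\|u^Td\|_{L^4}\le C\|u\|$. By Taylor's theorem, each of the other residuals has conditional second moment at most $C(\|Z_0\|_F^2+\|Z_0\|_F^4)$. By Markov's inequality, with conditional probability at least $0.9$,
$$\mathcal L_\infty(W^\star+Z_0)\le C'h/p.$$

Consider the compact set
$$\big\{v:\ v^Tx_1\ge\alpha_1,\ \|uv^T\|_F\le r\big\},\qquad r=C''\sqrt{h/p}.$$
It contains $v_0$ for large $C''$, and $r\le R$ when $p\ge Ch$. On its flat boundary the loss is at least $(c'h)^2/(2n)$, which exceeds $C'h/p$ when $n\le chp$. Since $D\le Cp$, (A.4) applies with $\tau=Kr$, with probability at least $0.9$. It shows that the loss on the spherical boundary is at least $\lambda r^2/6$, which also exceeds $C'h/p$ for large $C''$.

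The minimum over this set is therefore attained in its interior. That point is a local minimizer on $\mathcal C$ with $v\ne0$, and it is a fixed point of unclipped PGD for every step size. ∎
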